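# Under Bounded Transition Densities, Learning $Q^*$ Is Equivalent to Weakly Learning the Bellman Residual

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well the Bellman residual must be fitted for the optimal action-value function $Q^*$ to be learnable from batch data. We consider finite-action discounted problems with i.i.d. transitions and a polynomial uniform concentrability bound. For every family of such problems, two tasks are equivalent in polynomial time, counted in real arithmetic. One is to learn $Q^*$. The other is to find a function with inverse-polynomial correlation with the residual of any inaccurate candidate, seeing the candidate only at observed states. With binary rewards, both are also equivalent to testing the Bellman equation. No function class, realizability or Bellman completeness is assumed.

The reduction is a boosting algorithm that adds weak models to the log-density of a transition model. It needs only average concentrability, and its number of rounds is logarithmic in that coefficient. With exact expectations and uniform concentrability, a variant converges geometrically for any regressor that removes a fixed fraction of each residual. After a polynomial burn-in, its rate does not depend on the discount factor.

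## 1. Introduction

Batch Reinforcement Learning (RL) is usually reduced to a sequence of regressions. The standard analysis of Fitted Q-Iteration (FQI) asks the regressor to learn every Bellman backup accurately, a requirement known as completeness (Munos & Szepesvári, 2008; Chen & Jiang, 2019). Completeness is not necessary. When transition densities are bounded, a finite class containing $Q^*$ is statistically sufficient, although the tournament that proves this enumerates the class (Xie & Jiang, 2021). Under ordinary concentrability such a class is not even statistically sufficient (Foster et al., 2022). None of these results identifies what an *efficient* algorithm must be able to learn.

Tosatto et al. (2017) proposed that a weak regressor should fit the Bellman residual $T^*Q-Q$. Their Boosted FQI (B-FQI) adds each fit to the current estimate. They prove convergence when the relative regression error $\chi$ and the concentrability coefficient $C_{\mu\to\infty}$ satisfy

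$$\gamma C_{\mu\to\infty}<1,\qquad \chi<\frac{1-\gamma C_{\mu\to\infty}}{1+\gamma C_{\mu\to\infty}}.$$

Since $C_{\mu\to\infty}^2\ge|\mathcal A|$, this covers only short horizons once there are two actions. In supervised learning, by contrast, any inverse-polynomial edge can be boosted, so weak and strong learnability coincide (Schapire, 1990).

We prove the corresponding equivalence for batch RL (Theorem 7). For any family of uniformly concentrable problems, the following are equivalent up to polynomial factors in samples and time:

1. learning $Q^*$;
2. finding a function slightly correlated with the residual of any inaccurate candidate $Q$;
3. if rewards are binary, rejecting inaccurate candidates with a test of $T^*Q=Q$ that is valid for all dynamics.

In items 2 and 3, the candidate is seen only through its values at the observed states. The intuition behind B-FQI thus identifies a necessary and sufficient condition.

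Neither obvious route proves this. The additive update of B-FQI can diverge despite a constant edge. Boosting each backup to high accuracy can be impossible, because backups may be unlearnable even when residuals are weakly learnable. Section 5 gives both examples. We instead keep a transition model and always submit *its* optimal value function to the weak learner. Any correlation with the true residual then exposes an error in the model, and only boundedly many such errors can be found.

Several works are close in aim. Zanette (2023) shows that a minimax estimator is statistically efficient when a realizable class explains a fixed fraction of each residual. Xia & Wainwright (2022) combine residual fitting with least-squares temporal differences to evaluate reversible chains. Brukhim et al. (2022) boost policies using interaction and a policy-completeness condition. Van der Laan & Kallus (2026) replace completeness by occupancy weighting in policy evaluation. Rohatgi & Foster (2025) identify a necessary and sufficient oracle for a different task, reward-free exploration in block MDPs. We know of no earlier characterization of efficient batch learnability of $Q^*$. The tools we borrow are credited in Section 3.1.

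## 2. Definitions

A Markov Decision Process (MDP) has a measurable state space $\mathcal X$, a finite action set $\mathcal A$ and a discount $\gamma\in[0,1)$. For $z=(x,a)$, the kernel $P(\cdot|z)$ is the law of the outcome $y=(r,x')\in[0,1]\times\mathcal X$. Value functions, scores and weak models are bounded and measurable. Put $H=1/(1-\gamma)$ and

$$V_Q(x)=\max_aQ(x,a),\qquad g_Q(r,x')=r+\gamma V_Q(x'),$$

$$T^*Q(z)=\int g_Q\,dP(\cdot|z),\qquad \varrho_Q=T^*Q-Q.$$

The fixed point of $T^*$ is $Q^*$. A *candidate* is a function $Q$ with values in $[0,H]$. For a candidate, $g_Q\in[0,H]$ and $|\varrho_Q|\le H$.

Data are i.i.d. transitions $(Z,Y)$ with $Z\sim\mu$ and $Y\sim P(\cdot|Z)$. The law $\mu$ has state marginal $\mu_{\mathcal X}$ and behavior policy $\pi_b$.

**Definition 1.** Let $c$ be a measurable function such that, for all $z$ and $a'$,

$$P(X'\in dx'\,|\,z)\le c(z)\,\pi_b(a'|x')\,\mu_{\mathcal X}(dx').$$

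The problem is *$C$-concentrable on average* if $\mathbb E\,c(Z)\le C$. It is *uniformly $C$-concentrable* if $c\le C$ and $\pi_b\ge1/C$ everywhere.

The first condition is $C_{\mu\to\infty}^2\le C$ in the notation of Tosatto et al. (2017). The second is the transition and action coverage of Xie & Jiang (2021), up to a polynomial change in $C$.

**Definition 2.** A dataset is *labeled by $Q$* if each current and next state $x$ in it carries the vector $Q(x,\cdot)$. A *weak learner* reads such a dataset and returns $h:\mathcal X\times\mathcal A\to[-1,1]$, as a program with inputs $(x,a)$ and $Q(x,\cdot)$. It has a *$(\tau,\beta)$-edge at $Q$* if

$$\Pr\big\{\mathbb E_\mu[h\varrho_Q]\ge\tau H\big\}\ge\beta.$$

A *test* reads such a dataset and accepts or rejects.

A regressor trained on the pairs $(Z,\,g_Q(Y)-Q(Z))$, as in B-FQI, is a special case after rescaling.

**Norms and Operators.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\mu$ for the inner product and norm of $L_2(\mu)$, and $(h\otimes g)(z,y)=h(z)g(y)$. Let $\|u\|_C$ be the supremum of $\|u\|_\rho$ over probability measures $\rho\le C\mu$. Then $\|u\|_\mu\le\|u\|_C\le\sqrt C\|u\|_\mu$.

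Assume uniform concentrability. Draw a state from $\mu_{\mathcal X}$ or as a successor of $z$, and pair it with the action maximizing $|Q-Q^*|$. The law of this pair is at most $C\mu$. Hence

$$|T^*Q(z)-Q^*(z)|\le\gamma\|Q-Q^*\|_C,\qquad \|V_Q-V_{Q^*}\|_{\mu_{\mathcal X}}\le\|Q-Q^*\|_C. \tag{1}$$

The first inequality and $Q-Q^*=(T^*Q-Q^*)-\varrho_Q$ give

$$\|Q-Q^*\|_C\le H\sqrt C\,\|\varrho_Q\|_\mu. \tag{2}$$

A greedy action for $Q$ loses at most $2\max_a|Q-Q^*|(x,a)$. By the same domination, the greedy policy started from $\mu_{\mathcal X}$ is within $2H\sqrt C\|Q-Q^*\|_\mu$ of optimal.

## 3. Boosting a Transition Model

Let $\bar P$ be $P$ with the reward $r$ replaced by a Bernoulli variable of mean $r$. This does not change $T^*$. Let $\nu$ be the product of a fair coin and $\mu_{\mathcal X}$. Then $\bar P(\cdot|z)\le2c(z)\nu$, and the data supply samples from $\nu$.

Fix a cap $\Lambda\ge2$. A *score* $f(z,y)$ defines a model density and its Bellman operator:

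$$p_f(y|z)=\min\{\Lambda,e^{f(z,y)-\lambda(z)}\},\qquad T_fQ(z)=\int g_Q\,p_f(\cdot|z)\,d\nu.$$

Here $\lambda(z)$ is the unique number for which the density integrates to one. For a function $D(z,y)$, define

$$\operatorname{gap}_f(D)=\mathbb E_{Z\sim\mu}\left[\int D(Z,\cdot)\,d\bar P(\cdot|Z)-\int D(Z,\cdot)\,p_f(\cdot|Z)\,d\nu\right].$$

The algorithm rests on the identity

$$\operatorname{gap}_f(h\otimes g_Q)=\langle h,T^*Q-T_fQ\rangle. \tag{3}$$

When $Q=T_fQ$, the right side is the correlation of $h$ with the true residual.

We solve the model approximately by a procedure $\mathrm{Plan}(f,m)$. It draws fresh *anchors* $Y_j=(R_j,X_j')\sim\nu$ for $j=1,\dots,m$, and sets

$$w_j(z)=\frac1m\min\{\Lambda,e^{f(z,Y_j)-\hat\lambda(z)}\},\qquad\sum_jw_j(z)=1.$$

It returns the optimal action-value function of the MDP that produces $Y_j$ with probability $w_j(z)$:

$$Q(z)=\sum_jw_j(z)\,g_Q(Y_j). \tag{4}$$

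This $Q$ is a candidate. The weights are found by sorting the scores. Restricted to the anchor states, (4) is an $m$-state MDP, which policy iteration solves exactly in $\mathrm{poly}(m,|\mathcal A|,H)$ arithmetic operations (Ye, 2011).

**Algorithm 1: Residual boosting through a model**

**Input:** a weak learner and parameters $\tau,\Lambda,K,J,n,m$. Set $f=0$.

For $k=1,\dots,K$:

1. Set $Q_k=\mathrm{Plan}(f,m)$.
2. Run the weak learner $J$ times on fresh data labeled by $Q_k$.
3. Evaluate each output $h$ by the mean of $h(Z)(g_{Q_k}(Y)-Q_k(Z))$ over $n$ fresh transitions.
4. If every mean is below $3\tau H/4$, **return** $Q_k$.
5. Otherwise let $h_k$ have the largest mean, and set $f\leftarrow f+\frac{\tau}{8H}\,h_k\otimes g_{Q_k}$.

### 3.1. Remarks

**Cost of prediction.** In round $k$ we store the values of all earlier $Q_i$ at the new anchors. At any other state $x$, the vectors $Q_1(x,\cdot),\dots,Q_k(x,\cdot)$ can then be computed in order. Each needs only the stored tables and the earlier $h_i(x,\cdot)$, which need only the earlier $Q_i(x,\cdot)$. Prediction therefore takes polynomial time.

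**B-FQI comparison.** The weak learner has the same job as in B-FQI: it fits the current residual under $\mu$, without weights or modified targets. The difference is that the additive model is the score $f$, and $Q_k$ is a nonlinear function of the weak models.

**Borrowed tools.**

- Updating a bounded density until no distinguisher succeeds is the method of the hardcore and regularity lemmas (Barak et al., 2009; Trevisan et al., 2009) and of outcome indistinguishability (Dwork et al., 2021).
- Planning on random anchors is due to Rust (1997).
- Rakhsha et al. (2022; 2024) use a model to accelerate value iteration, and tilt it exponentially by value functions. Their guarantees rely on accurate estimates of the backups.
- Turning a test into a learner by a hybrid argument follows Vadhan (2017) and Kothari & Livni (2018) in supervised learning.
- Exposing a wrong candidate by comparing it with a correct one is the idea of Xie & Jiang (2021). Related difference-based constructions appear in Amortila et al. (2024) and van der Laan et al. (2026).

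## 4. Theoretical Analysis

We first bound the number of model corrections (Section 4.1), then account for sampling (Section 4.2), and finally prove the equivalence (Section 4.3).

### 4.1. Error Propagation

**Lemma 1.** *Let $q(\cdot|z)$ be probability densities w.r.t. $\nu$, bounded by $\Lambda$. Define $\operatorname{gap}^q_f$ by putting $q\,d\nu$ in place of $\bar P$. There is a functional $\Phi$ with $\Phi(0)=0$, $\Phi\le\log\Lambda$, and*

$$\Phi(f+D)\ge\Phi(f)+\operatorname{gap}^q_f(D)-\tfrac12\min\{\|D\|_\infty^2,\ \Lambda\|D\|_{\mu\otimes\nu}^2\}.$$

*Proof.* For a function $u(y)$, let $p_u=\min\{\Lambda,e^{u-\lambda}\}$ be its normalized density, and put $\Psi(u)=\int p_u(u-\log p_u)\,d\nu$.

The function $u-\lambda-\log p_u$ is nonnegative and vanishes unless $p_u=\Lambda$. So every density $p\le\Lambda$ satisfies $\int(p-p_u)(u-\log p_u)\,d\nu\le0$. Equivalently,

$$\int p(u-\log p)\,d\nu\le\Psi(u)-\mathrm{KL}(p\|p_u). \tag{5}$$

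Define

$$\Phi(f)=\mathbb E_Z\left[\int q(\cdot|Z)f(Z,\cdot)\,d\nu-\Psi(f(Z,\cdot))\right].$$

Clearly $\Phi(0)=0$, and (5) with $p=q(\cdot|z)$ gives $\Phi\le\log\Lambda$. With $p=p_{u+v}$, (5) gives

$$\Psi(u+v)\le\Psi(u)+\int p_uv\,d\nu+\left[\int(p-p_u)v\,d\nu-\mathrm{KL}(p\|p_u)\right].$$

By Pinsker's inequality, the bracket is at most $\|v\|_\infty^2/2$. Since $t\log t$ is $1/\Lambda$-strongly convex on $[0,\Lambda]$, we also have $\mathrm{KL}(p\|p_u)\ge\|p-p_u\|_\nu^2/(2\Lambda)$. So the bracket is at most $\Lambda\|v\|_\nu^2/2$. Take $u=f(z,\cdot)$ and $v=D(z,\cdot)$, and integrate over $z$. □

**Corollary 2.** *Assume $C$-concentrability on average. Let $\tau\in(0,1)$ and $\Lambda=32C/\tau$. Starting from $f=0$, at most $128\tau^{-2}\log\Lambda$ successive updates $f\leftarrow f+\frac\tau8D$ can satisfy $|D|\le1$ and $\operatorname{gap}_f(D)\ge\tau/4$.*

*Proof.* Let $q(\cdot|z)$ be the density of $\bar P(\cdot|z)$ if $2c(z)\le\Lambda$, and $1$ otherwise. The second case has probability at most $\tau/16$, so $\operatorname{gap}^q_f(D)\ge\tau/8$. By Lemma 1, each update raises $\Phi$ by at least $\tau^2/64-\tau^2/128=\tau^2/128$. □

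Before turning to samples, we consider exact expectations. Let $S$ be a regression operator satisfying

$$\|\varrho_Q-S\varrho_Q\|_\mu\le\chi\|\varrho_Q\|_\mu \tag{6}$$

on the residuals submitted to it. The following variant keeps a reference function $\bar Q$ and an additive model $b$ of its backup. It uses the transition model only for the change from $\bar Q$.

**Algorithm 2: Variant with exact expectations**

Set $\Lambda=2C$, $\bar Q=b=0$, $f=0$ and $\bar\sigma=1$. In each round:

1. Solve $Q=b+T_fQ-T_f\bar Q$. If $\|\varrho_Q\|_\mu=0$, set $\bar Q=Q$ and stop.
2. Set $h=S\varrho_Q/\|S\varrho_Q\|_\mu$ and $\sigma=\langle h,\varrho_Q\rangle$.
3. If $\sigma\le\bar\sigma/2$, *reset*: $\bar Q\leftarrow Q$, $b\leftarrow Q$, $\bar\sigma\leftarrow\sigma$.
4. Otherwise let $D=h\otimes(g_Q-g_{\bar Q})$, $\sigma_1=\langle h,T^*\bar Q-b\rangle$ and $\sigma_2=\operatorname{gap}_f(D)$. Update

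$$b\leftarrow b+\sigma_1h,\qquad f\leftarrow f+\frac{\sigma_2}{\Lambda\|D\|_{\mu\otimes\nu}^2}D.$$

The equation in step 1 has a unique solution because $T_f$ is a contraction in supremum norm. If $\|D\|_{\mu\otimes\nu}=0$, then $\sigma_2=0$ and we leave $f$ unchanged.

**Theorem 3.** *Assume uniform $C$-concentrability and (6) with any $\chi<1$. Put $\alpha=\sqrt{1-\chi^2}$ and $K_0=144\,C^2H^2\log(2C)/\alpha^2$. After $k$ rounds of Algorithm 2,*

$$\|\bar Q-Q^*\|_\mu\le\frac{2H\sqrt C}{\alpha}\;2^{-\alpha^2(k-K_0)/17}.$$

*Proof.* By (6), the angle between $S\varrho_Q$ and $\varrho_Q$ is acute and has sine at most $\chi$. Thus $\sigma\ge\alpha\|\varrho_Q\|_\mu$. Since $\|\varrho_0\|_\mu\le1$, the inequality $\|\varrho_{\bar Q}\|_\mu\le\bar\sigma/\alpha$ holds throughout.

Consider a round without a reset. Step 1 gives

$$\varrho_Q=(T^*\bar Q-b)+(T^*Q-T_fQ)-(T^*\bar Q-T_f\bar Q).$$

By (3), $\sigma=\sigma_1+\sigma_2$, so one of the two terms is at least $\sigma/2>\bar\sigma/4$.

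The update of $b$ lowers $\|T^*\bar Q-b\|_\mu^2$ by $\sigma_1^2$. Initially and after each reset, this quantity is at most $\bar\sigma^2/\alpha^2$. Each stretch without a reset therefore contains at most $16/\alpha^2$ rounds with $\sigma_1\ge\sigma/2$.

Apply Lemma 1 with $q$ the density of $\bar P$. Every update of $f$ raises $\Phi$ by at least $\sigma_2^2/(2\Lambda\|D\|_{\mu\otimes\nu}^2)$. By (1) and (2),

$$\|D\|_{\mu\otimes\nu}\le\|V_Q-V_{\bar Q}\|_{\mu_{\mathcal X}}\le H\sqrt C\,\frac{\sigma+\bar\sigma}{\alpha}\le\frac{3H\sqrt C\,\sigma}{\alpha}.$$

A round with $\sigma_2\ge\sigma/2$ thus raises $\Phi$ by at least $\alpha^2/(144C^2H^2)$. The score is never reset, so there are at most $K_0$ such rounds in the whole run.

If $j$ resets occur in $k$ rounds, then $k\le17(j+1)/\alpha^2+K_0$ and $\|\varrho_{\bar Q}\|_\mu\le2^{-j}/\alpha$. Inequality (2) completes the proof. □

After the burn-in, halving the error bound takes $O(1/\alpha^2)$ fits for every discount factor. For a small edge, this is the same order as the guarantee $\chi^k$ for boosting a fixed regression target.

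### 4.2. Finite-Sample Error Analysis

The next lemma controls the anchors. Its proof is in Appendix A.

**Lemma 4.** *There is a universal constant $c_0$ with the following property. Fix $f$ and $\zeta,\delta\in(0,1)$, and let*

$$m=m(\zeta,\delta):=\left\lceil c_0\frac{\Lambda^4H^2}{\zeta^2}\log\frac{2\Lambda H|\mathcal A|}{\zeta\delta}\right\rceil.$$

*(a) With probability at least $1-\delta$, the function $Q=\mathrm{Plan}(f,m)$ satisfies $\mathbb E_\mu|T_fQ-Q|\le\zeta H$.*

*(b) Fix $z$, draw $m$ fresh anchors, and select $Y_j$ with probability $w_j(z)$. The law of the selected outcome is within $\sqrt{\Lambda/m}\le\zeta$ of $p_f(\cdot|z)\,d\nu$ in total variation.*

The following guarantee makes no assumption on the weak learner.

**Theorem 5.** *Assume $C$-concentrability on average, and let $\tau,\beta,\delta\in(0,1)$. Run Algorithm 1 with*

$$\Lambda=\frac{32C}{\tau},\qquad K=\left\lfloor\frac{128\log\Lambda}{\tau^2}\right\rfloor+1,\qquad J=\left\lceil\frac1\beta\log\frac{3K}{\delta}\right\rceil,$$

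$$n=\left\lceil\frac{32}{\tau^2}\log\frac{6KJ}{\delta}\right\rceil,\qquad m=m\!\left(\frac\tau4,\frac{\delta}{3K}\right).$$

*With probability at least $1-\delta$, it returns a candidate at which the weak learner has no $(\tau,\beta)$-edge. It makes at most $KJ$ calls to the weak learner. The numbers of further transitions, arithmetic operations and evaluations of weak models are polynomial in $C$, $H$, $|\mathcal A|$, $1/\tau$, $1/\beta$ and $\log(1/\delta)$.*

*Proof.* Every step uses fresh data. Conditioning on the past and taking a union bound over rounds, each of the following statements fails with probability at most $\delta/3$.

- Every $Q_k$ satisfies $\mathbb E_\mu|T_fQ_k-Q_k|\le\tau H/4$ for the current $f$. This is Lemma 4(a).
- Every mean in step 3 is within $\tau H/4$ of $\langle h,\varrho_{Q_k}\rangle$. This is Hoeffding's inequality for variables in $[-H,H]$.
- Whenever the weak learner has an edge at $Q_k$, one of its outputs has correlation at least $\tau H$. This follows from $(1-\beta)^J\le\delta/(3K)$.

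Suppose all three hold. By the last two, the algorithm cannot return a candidate at which there is an edge. If it updates $f$, then $D=h_k\otimes g_{Q_k}/H$ satisfies $|D|\le1$, and (3) gives

$$\operatorname{gap}_f(D)=\frac{\langle h_k,\varrho_{Q_k}\rangle-\langle h_k,T_fQ_k-Q_k\rangle}{H}\ge\frac\tau2-\frac\tau4.$$

Corollary 2 allows fewer than $K$ such updates, so the algorithm returns. The cost bounds follow from Section 3. □

**Corollary 6.** *Assume $C$-concentrability on average, and let $\chi<1$ and $\varepsilon\in(0,1)$. In Theorem 5 take $\tau=(1-\chi)\varepsilon^2/H^2$ and $\beta=1/2$. Let the weak learner return $\hat\varrho/H$, where $\hat\varrho$ is a regression estimate of the residual, truncated to $[-H,H]$. Suppose that at every possible iterate with $\|\varrho_Q\|_\mu>\varepsilon$,*

$$\Pr\{\|\varrho_Q-\hat\varrho\|_\mu\le\chi\|\varrho_Q\|_\mu\}\ge\tfrac12.$$

*Then the output satisfies $\|\varrho_Q\|_\mu\le\varepsilon$ with probability at least $1-\delta$.*

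*Proof.* On the displayed event, $\langle\hat\varrho,\varrho_Q\rangle\ge(1-\chi)\|\varrho_Q\|_\mu^2\ge\tau H^2$. So there is an edge at every such iterate. □

Thus any $\chi<1$ and any finite $C_{\mu\to\infty}$ suffice to make the residual small from finite data.

### 4.3. Learning, Weak Learning and Testing

Consider any family of problems, each consisting of an MDP and a law $\mu$. Each problem comes with an integer $N$ that bounds $C$, $H$, $|\mathcal A|$ and the number of reals describing a state. Procedures receive $N$, $\gamma$, $\mathcal A$ and an accuracy $\varepsilon\in(0,1)$.

A procedure is *efficient* if, on every input, it uses $\mathrm{poly}(N,1/\varepsilon)$ transitions and operations, and any program it returns obeys such a bound. Operations are on real numbers, with exponentials and random draws at unit cost. A candidate is *inaccurate* if $\|Q-Q^*\|_\mu>\varepsilon$.

**Definition 3.** We consider three properties of the family.

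- **(L)** An efficient procedure, on every problem in the family, returns $\hat Q$ with $\|\hat Q-Q^*\|_\mu\le\varepsilon$ with probability at least $2/3$.
- **(W)** An efficient weak learner, on every problem in the family, has a $(\tau,\tau)$-edge at every inaccurate candidate, where $\tau=1/\mathrm{poly}(N,1/\varepsilon)$.
- **(T)** An efficient test, on every problem in the family, rejects every inaccurate candidate with probability at least $2/3$. It rejects a candidate $Q$ with probability at most $1/3$ whenever $P$ is replaced by any kernel whose optimal action-value function is $Q$.

The second requirement in (T) is validity under the null hypothesis $T^*Q=Q$. The null kernel need not belong to the family.

**Theorem 7.** *For a family of uniformly concentrable problems, (L) and (W) are equivalent, and both imply (T). If the rewards in the family lie in $\{0,1\}$, all three are equivalent. The implications (W)$\Rightarrow$(L) and, for binary rewards, (T)$\Rightarrow$(L) need only concentrability on average.*

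*Proof.* **(W) implies (L).** Apply Theorem 5 with $\beta=\tau$ and $\delta=1/3$.

**(L) implies (W).** Let $Q$ be inaccurate. Put $\Delta=Q^*-Q$ and $M=\|\Delta\|_C\in(\varepsilon,H]$. Let $s_t(v)=\operatorname{sign}(v)(|v|-t)_+$. Fix $t\in[\gamma M,(1+\gamma)M/2]$ and set $u=s_t(\Delta)$.

By (1), $|\varrho_Q-\Delta|\le\gamma M$ everywhere. Therefore

$$u\varrho_Q\ge|u|\,(|\Delta|-\gamma M)\ge u^2.$$

Also $|\Delta|\le|u|+t$, so $M\le\sqrt C\|u\|_\mu+t$. Together these give

$$\langle u,\varrho_Q\rangle\ge\frac{(M-t)^2}{C}\ge\frac{\varepsilon^2}{4H^2C}.$$

The weak learner runs the procedure in (L) at accuracy $\varepsilon^2/(8H^3C)$ and clips the result $\hat Q$ to $[0,H]$. It draws $t$ uniformly from $[0,H]$ and returns $h=s_t(\hat Q-Q)/H$.

With probability at least $\varepsilon/(3H^2)$, the procedure succeeds and $t$ lies in the interval above. Since $s_t$ is 1-Lipschitz and $|\varrho_Q|\le H$, we then have $\langle h,\varrho_Q\rangle\ge\varepsilon^2/(8H^3C)$. This proves (W) with $\tau=\varepsilon^2/(8H^4C)$.

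**(W) implies (T).** Run the weak learner $\lceil2/\tau\rceil$ times. Using fresh data, estimate all the correlations to within $\tau H/4$, with failure probability at most $1/6$. Reject if some estimate is at least $\tau H/2$. Under the null, every true correlation is zero. For an inaccurate candidate, some true correlation is at least $\tau H$, except with probability $e^{-2}<1/6$.

**(T) implies (L).** Let the test read $n$ transitions. Put $\tau=1/(4n)$ and $\theta=1/(100n)$. Take $\Lambda$ and $K$ from Theorem 5, and $m=m(\theta^2/H,1/(9K))$. Starting from $f=0$, each round computes

$$Q=\mathrm{Plan}(f,m),\qquad\tilde Q=(1-\theta)Q+\theta H/2.$$

All datasets in the round are labeled by $\tilde Q$. Suppose the event of Lemma 4(a) holds, so that $\mathbb E_\mu|T_fQ-Q|\le\theta^2$.

*Step 1: the model is close to an exact null.* Define a kernel $P^0$ as follows. If $|T_fQ-Q|(z)\le\theta/2$, draw an outcome from $p_f(\cdot|z)$. With probability $\theta$, replace its reward by a Bernoulli variable of mean

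$$\frac12+\frac{1-\theta}{\theta}(Q-T_fQ)(z)\in[0,1].$$

At any other $z$, draw an outcome from the anchor kernel in (4). With probability $\theta$, replace its reward by a fair coin. In both cases,

$$\int g_{\tilde Q}\,dP^0(\cdot|z)=(1-\theta)Q(z)+\frac\theta2+\frac{\gamma\theta H}{2}=\tilde Q(z).$$

So $\tilde Q$ is the optimal action-value function of $P^0$. By Markov's inequality, the second case has $\mu$-probability at most $2\theta$.

Call a transition *simulated* if $Z\sim\mu$ and its outcome is drawn as in Lemma 4(b), with its own fresh anchors. Its law is within $\theta$ of a model transition in total variation, and hence within $4\theta$ of a $P^0$-transition. The test therefore rejects $n$ simulated transitions with probability at most $1/3+0.04$.

*Step 2: rejection exposes the model.* Draw $i$ uniformly from $\{1,\dots,n\}$. Fix the test's random draws, $i-1$ real transitions in the first positions, and $n-i$ simulated transitions in the last positions. Let $D(z,y)\in\{0,1\}$ indicate rejection when $(z,y)$ occupies position $i$.

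Let $d(D)$ be the mean of $D$ on a real transition minus its mean on a simulated one. If $\tilde Q$ is inaccurate, the sum over $i$ telescopes and gives

$$\mathbb E\,d(D)\ge\frac{2/3-1/3-0.04}{n}\ge\frac1{4n}.$$

Since $d(D)\le1$, we have $d(D)\ge1/(8n)$ with probability at least $1/(8n)$.

*Step 3: update or stop.* Generate $\lceil8n\log(9K)\rceil$ independent functions $D$. Using fresh data, estimate all their values $d(D)$ to within $1/(50n)$, with failure probability at most $1/(9K)$. If every estimate is below $1/(10n)$, return $\tilde Q$.

Otherwise choose a $D$ whose estimate is at least $1/(10n)$, and add $\tau D/8$ to $f$. Rewards are binary, so $\bar P=P$. If the estimates are accurate, then

$$\operatorname{gap}_f(D)\ge\frac1{10n}-\frac1{50n}-\theta\ge\frac\tau4.$$

A round can fail in three ways: Lemma 4(a) fails, an estimate is wrong, or $\tilde Q$ is inaccurate and no generated $D$ has $d(D)\ge1/(8n)$. Each adds at most $1/(9K)$ to the failure probability. Without failures, no inaccurate candidate is returned, and Corollary 2 forces termination within $K$ rounds. The success probability is therefore at least $2/3$.

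Finally, evaluating $D(z,y)$ requires one run of the test and the labels of the two states in $(z,y)$. When $y$ is an anchor, its label is stored. So the prediction argument of Section 3.1 applies, and the procedure is efficient. □

The same proof gives the equivalence when only the number of transitions is required to be polynomial.

## 5. Examples

All three examples have one action and zero rewards, so $Q^*=0$.

### 5.1. The Additive Update Is Not Enough

We use the chain of Tsitsiklis & Van Roy (1996). There are two states, both leading to the second. Let $\mu$ be uniform and $\gamma=0.9$, so $C=2$. For $\phi=(1,2)$, the residual of $t\phi$ is $t(0.8,-0.2)$.

Let $S$ project multiples of $(0.8,-0.2)$ orthogonally onto the span of $\phi$, and reproduce every other function exactly. Its relative error is below $0.98$ on all inputs. Started from $\phi$, B-FQI produces $1.08^k\phi$ and diverges. Algorithm 2 converges with the same regressor, by Theorem 3.

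### 5.2. Backups Need Not Be Learnable

Let $\mu$ be uniform on $\{0,1\}^d$ and $\gamma=1/2$. For an arbitrary $\omega:\{0,1\}^d\to\{0,1\}$, let the successor of $x$ be uniform among the states whose first bit is $\omega(x)$.

This family has $C=2$ and satisfies (L), so it satisfies (W). However, the backup of $Q(x)=x_1$ is $\omega/2$. For uniformly random $\omega$, its values at unobserved states are independent of the data, so learning it accurately takes $\Omega(2^d)$ transitions. Hence (W) is strictly weaker than learnability of backups.

### 5.3. The Converse Needs More Than Average Concentrability

Take states $1,\dots,d$, with $i$ leading to $i+1$ and $d$ absorbing. Let $H=d\ge2$, $\mu(i)=2^{-i}$ for $i<d$, and $\mu(d)=2^{1-d}$. This family is $2d$-concentrable on average and satisfies (L).

The candidate $Q(i)=\gamma^{d-i}$ has $\|Q-Q^*\|_\mu>1/4$, but its residual is supported on state $d$. Every $h$ has correlation at most $2^{1-d}$ with it, so (W) fails.

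## 6. Conclusion and Future Works

Under uniform concentrability, $Q^*$ is efficiently learnable exactly when Bellman residuals are weakly learnable. With binary rewards, this holds exactly when wrong candidates can be efficiently refuted. To give an algorithm for a new family, it is therefore enough to give a powerful valid test of the Bellman equation. Conversely, for an unlearnable family, every efficient valid test lacks power against some inaccurate candidate.

The results have limits. The polynomials in the finite-sample bounds are large, and the geometric rate is proved only with exact expectations. The density conditions exclude deterministic dynamics on nonatomic state spaces. The characterization concerns $Q^*$, and finding a good policy can be easier. Natural next questions are whether the queried candidates can be kept additive in the weak models at polynomial cost, and which weak learning condition characterizes policy learning.

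## A. Proof of Lemma 4

Fix $z$ and write $p=p_f(\cdot|z)$. The numbers $w_j(z)$ and $p(Y_j)/m$ differ only in the normalizing shift, so all their differences have the same sign. Therefore

$$\sum_j\left|w_j(z)-\frac{p(Y_j)}m\right|=\left|1-\frac1m\sum_jp(Y_j)\right|. \tag{7}$$

**Part (b).** Since $\int p^2d\nu\le\Lambda$, the expectation of (7) is at most $\sqrt{\Lambda/m}$. For any event $B$, the mean of $m^{-1}\sum_jp(Y_j)\mathbf 1_B(Y_j)$ is $\int_Bp\,d\nu$. The total variation bound follows.

**Part (a).** Let $Q_f$ be the fixed point of $T_f$, and let $g=g_{Q_f}\in[0,H]$. Neither depends on the anchors. Define

$$e(z)=\left|\sum_jw_j(z)g(Y_j)-Q_f(z)\right|,\qquad e_0=\frac{\zeta}{4\Lambda}.$$

By (7),

$$e(z)\le H\left|1-\frac1m\sum_jp(Y_j)\right|+\left|\frac1m\sum_jp(Y_j)g(Y_j)-\int pg\,d\nu\right|.$$

Each term is the deviation of an average of variables in $[0,\Lambda H]$.

Draw an independent $X_0'\sim\mu_{\mathcal X}$ and consider $z=(X_i',a)$, where $0\le i\le m$. If $i\ge1$, replace $Y_i$ in both averages by an independent copy. This changes each by at most $\Lambda H/m$. Conditionally on $X_i'$, Hoeffding's inequality gives, for $m\ge4\Lambda H/e_0$,

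$$\Pr\{e(X_i',a)>e_0\}\le4\exp\left(-\frac{me_0^2}{8\Lambda^2H^2}\right).$$

For $c_0$ large enough, a union bound shows that all these errors are at most $e_0$, except with probability $e_0\delta$.

Let $u(x)=\max_a|Q-Q_f|(x,a)\le H$. When all the errors are at most $e_0$, equation (4) gives

$$\max_{0\le i\le m}u(X_i')\le e_0+\gamma\max_{1\le j\le m}u(X_j'),$$

so $u(X_0')\le He_0$. By Markov's inequality, with probability at least $1-\delta$ over the anchors, $\mu_{\mathcal X}\{u>He_0\}\le e_0$. In that case $\int u\,d\mu_{\mathcal X}\le2He_0$.

Finally, $p_f\le\Lambda$ implies

$$|T_fQ-Q|(x,a)\le|T_fQ-T_fQ_f|(x,a)+u(x)\le\Lambda\int u\,d\mu_{\mathcal X}+u(x).$$

Integrating gives $\mathbb E_\mu|T_fQ-Q|\le2(\Lambda+1)He_0\le\zeta H$. □
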